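# ON NEWTON'S METHOD WITH A NON-DIFFERENTIABLE TERM: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a semilocal convergence theorem of Argyros (2008) for equations $F(x)+G(x)=0$ in Banach spaces, where $F'$ has Lipschitz and center-Lipschitz constants $l$ and $l_0$, and $G$ has Lipschitz constant $l_1$. As printed, the theorem is false: a scalar equation with no solution satisfies each of its four alternative hypotheses. We prove its conclusions whenever its majorizing sequence stays positive, which is also necessary for them, and we obtain a closed-form sufficient condition for positivity from one polynomial identity. This recovers the theorem under its first, second or fourth hypothesis if $l_1\le 1/2$, or if $l_0\le l$ and $l_1\le\lambda=0.5676\ldots$. For the first two hypotheses $\lambda$ cannot be increased. The third hypothesis is insufficient for every $l_1\in(0,1)$.

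*Mathematics Subject Classification.* 65J15, 47J25, 49M15.

*Key words and phrases.* Newton's method, Banach space, non-differentiable operator, center-Lipschitz condition, majorizing sequence.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces and let $\mathcal D\subseteq\mathcal X$ be open and convex. We seek a solution $x^\star$ of

$$F(x)+G(x)=0, \tag{1.1}$$

where $F:\mathcal D\to\mathcal Y$ is Fréchet-differentiable and $G:\mathcal D\to\mathcal Y$ need not be. Linearizing only the smooth term gives the iteration

$$x_{n+1}=x_n-F'(x_n)^{-1}\big(F(x_n)+G(x_n)\big)\qquad(n\ge0). \tag{1.2}$$

Zabrejko and Zlepko [10] and Zabrejko and Nguen [9] analyzed (1.2) by scalar majorants; see also Tanyhina [8]. In the notation of Section 2, the classical convergence condition is $2l\eta\le(1-l_1)^2$ with $l_1<1$. Center-Lipschitz conditions are used to weaken such requirements in [1], [2], [4], [5]. Our subject is the main result of Argyros [3, Theorem 2.2], which uses a decreasing majorizing sequence $\{t_n\}$ and offers four alternative hypotheses meant to keep it positive.

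That result cannot be proved as it stands (Example 3.1). We prove the following instead.

- Its conclusions hold whenever $t_n>0$ for all $n$ (Theorem 2.2). This includes every instance in which they are true (Remark 2.3).
- Two explicit inequalities guarantee $t_n>0$ (Lemma 2.1).
- The first, second and fourth hypotheses of [3] each imply these inequalities if $l_1\le1/2$, or if $l_0\le l$ and $l_1\le\lambda=0.5676\ldots$ (Corollary 2.4). Example 3.1 shows that $\lambda$ is sharp for the first two, and that the third hypothesis must be dropped.

The simplification is in Lemma 2.1. The auxiliary functions, their zeros and the four cases of [3, Lemma 2.1] are replaced by one identity with three nonnegative terms. Those functions reappear below only to translate the old hypotheses. We know of no earlier occurrence of this lemma, or of a correction to [3].

The remaining ideas are known. Bounding the residual by a quadratic, and carrying a residual bound through the induction, follow the simplified proof of Kantorovich's theorem by Ferreira and Svaiter [6]. Our identity plays the part of the first integrals of Ortega and Rheinboldt [7, Section 12.5]. Uniqueness comes from the usual mean value argument. The proofs use only the Banach lemma on invertible operators and the fundamental theorem of calculus.

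## 2. Semilocal convergence analysis of method (1.2)

Throughout, $\eta\ge0$, $l_0>0$, $l>0$ and $l_1\ge0$. The majorizing sequence of [3] is

$$t_0=\frac1{l_0},\qquad t_1=t_0-\eta,\qquad t_{n+1}=t_n-\frac{\frac l2(t_{n-1}-t_n)^2+l_1(t_{n-1}-t_n)}{l_0t_n}\quad(n\ge1). \tag{2.1}$$

If all its terms are positive, then it is nonincreasing by induction, so it has a limit $t^\star\in[0,t_0]$. We begin with a test for positivity.

**Lemma 2.1.** *Let $l_1<1$ and $\theta=l_0\eta/(1-l_1)$. If*

$$2\theta+l_1\le1\qquad\text{and}\qquad \tfrac12\,l\eta+l_1\le(1-\theta)^2, \tag{2.2}$$

*then $\{t_n\}$ is well defined and $t_n>l_1/l_0\ge 0$ for all $n$.*

*Proof.* If $\eta=0$, the sequence is constant. Otherwise put

$$z_n=\frac{l_0t_n-l_1}{1-l_1},\qquad s_n=\frac{t_n-t_{n+1}}{\eta}.$$

Then $z_0=s_0=1$, and

$$z_{n+1}=z_n-\theta s_n,\qquad l_0t_{n+1}s_{n+1}=\tfrac12l\eta s_n^2+l_1s_n.$$

We show by induction that

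$$0<z_n\le1,\qquad 0<l_0t_ns_n\le z_n^2.$$

This holds for $n=0$. Suppose it holds for $n$. Since $l_0t_n=z_n+l_1(1-z_n)\ge z_n$, we have $0<s_n\le z_n$. As $\theta\le1/2$, it follows that $0<z_{n+1}\le1$. Hence $t_{n+1}>0$, and $s_{n+1}$ is defined and positive. Finally, expanding both sides shows that

$$\begin{aligned}z_{n+1}^2-l_0t_{n+1}s_{n+1}={}&\big(z_n^2-l_0t_ns_n\big)+(1-l_1-2\theta)\,s_n(z_n-s_n)\\&+\big((1-\theta)^2-\tfrac12l\eta-l_1\big)s_n^2,\end{aligned}$$

and all three terms on the right are nonnegative. □

We write $U(x,r)$ and $\overline U(x,r)$ for open and closed balls.

**Theorem 2.2.** *Let $F,G:\mathcal D\to\mathcal Y$, with $F$ Fréchet-differentiable. Suppose that $x_0\in\mathcal D$, that $F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$, and that for all $x,y\in\mathcal D$*

$$\begin{aligned}
\|F'(x_0)^{-1}(F(x_0)+G(x_0))\|&\le\eta,\\
\|F'(x_0)^{-1}(F'(x)-F'(y))\|&\le l\,\|x-y\|,\\
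\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|&\le l_0\|x-x_0\|,\\
\|F'(x_0)^{-1}(G(x)-G(y))\|&\le l_1\|x-y\|.
\end{aligned}\tag{2.3}$$

*Suppose also that $t_n>0$ for all $n$, as is the case under the hypotheses of Lemma 2.1, and that $\overline U(x_0,t_0-t^\star)\subseteq\mathcal D$.*

*Then the iterates (1.2) are well defined, lie in $\overline U(x_0,t_0-t^\star)$, and converge to a solution $x^\star$ of (1.1) in that ball. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le t_n-t_{n+1},\qquad\|x_n-x^\star\|\le t_n-t^\star. \tag{2.4}$$

*Any other solution $y^\star\in\mathcal D$ satisfies*

$$\min\{l_0,l\}\,\big(t_0-t^\star+\|y^\star-x_0\|\big)+2l_1\ge2. \tag{2.5}$$

*In particular:*

(a) *if $(l+2l_0)(t_0-t^\star)+2l_1<2$, then $x^\star$ is the only solution in $\overline U(x_0,t_0-t^\star)$;*

(b) *if $t^{\star\star}$ satisfies $l(t_0-t^{\star\star})+2l_0(t_0-t^\star)+2l_1\le2$, then $U(x_0,t_0-t^{\star\star})$ contains no solution other than $x^\star$.*

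*Proof.* Multiplying $F$ and $G$ by $F'(x_0)^{-1}$ changes neither the iterates nor the solutions, so we may assume $F'(x_0)=I$. Put $H=F+G$. Integrating $F'$ along the segment from $x$ to $y$ and using (2.3), we get

$$\|H(y)-H(x)-F'(x)(y-x)\|\le\tfrac l2\|y-x\|^2+l_1\|y-x\|\qquad(x,y\in\mathcal D). \tag{2.6}$$

We show by induction that

$$\|x_n-x_0\|\le t_0-t_n,\qquad\|H(x_n)\|\le l_0t_n(t_n-t_{n+1}). \tag{2.7}$$

The case $n=0$ is the first line of (2.3). If (2.7) holds for $n$, then $\|F'(x_n)-I\|\le1-l_0t_n<1$. By the Banach lemma, $F'(x_n)$ is invertible and $\|F'(x_n)^{-1}\|\le1/(l_0t_n)$. Therefore $\|x_{n+1}-x_n\|\le t_n-t_{n+1}$. This gives $\|x_{n+1}-x_0\|\le t_0-t_{n+1}$, so $x_{n+1}\in\mathcal D$. Since $H(x_n)+F'(x_n)(x_{n+1}-x_n)=0$, (2.6) and (2.1) yield

$$\|H(x_{n+1})\|\le\tfrac l2(t_n-t_{n+1})^2+l_1(t_n-t_{n+1})=l_0t_{n+1}(t_{n+1}-t_{n+2}).$$

This proves (2.7) and the first estimate in (2.4). Summing that estimate shows that $\{x_n\}$ is Cauchy and that its limit $x^\star$ satisfies the second. By (2.7) and continuity, $H(x^\star)=0$.

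Now let $H(y^\star)=0$ with $y^\star\ne x^\star$. Then

$$y^\star-x^\star=\int_0^1\big(I-F'(x^\star+\tau(y^\star-x^\star))\big)(y^\star-x^\star)\,d\tau+G(x^\star)-G(y^\star).$$

Take norms, use $\|I-F'(x)\|\le\min\{l_0,l\}\|x-x_0\|$, and divide by $\|y^\star-x^\star\|$. The result is

$$1\le\tfrac12\min\{l_0,l\}\big(\|x^\star-x_0\|+\|y^\star-x_0\|\big)+l_1,$$

which implies (2.5). Thus $l\|y^\star-x_0\|+2l_0(t_0-t^\star)+2l_1\ge2$, and (a) and (b) follow. □

**Remark 2.3.** Apart from positivity of $\{t_n\}$, the assumptions of Theorem 2.2 are those of [3, (2.10)–(2.15)], and its conclusions include all those of [3, Theorem 2.2]. Positivity is necessary for these conclusions. Indeed, (2.4) with $t^\star\ge0$ forces $t_n\ge0$, and $t_n\neq0$ is needed for (2.1) to be defined. So no valid instance of the original theorem is lost.

We now recall the hypotheses of [3, Lemma 2.1], with the formulas simplified. Put

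$$a=\frac l{2l_0},\qquad\beta=2l_0\eta,\qquad\beta_0=\frac4{l_1+2+\sqrt{l_1^2+4l_1+4a}},\qquad\beta_1=\min\{\beta_0,a\},$$

$$f_t(\gamma)=1-\gamma-\frac{lt+2l_1}{lt+l_1+\sqrt{l_1^2+2\gamma l_0t(lt+2l_1)}}.$$

The four alternatives are:

- **(A1)** $f_{t_0}$ has a zero $\gamma_0\in[\beta,a]$;
- **(A2)** (A1) holds and $f_{t_0}(\beta)\ge0$;
- **(A3)** $f_{t_1}$ has a zero in $[0,a]$, and $\beta<\beta_0$;
- **(A4)** (A3) holds and $f_{t_1}(\beta_1)\le0\le f_{t_1}(\beta)$.

That lemma prints both $t_0=1/l$ and $t_0=1/l_0$. We use the latter, as its recurrence and the numerical example of [3] do. Our counterexamples have $l=l_0$, so they apply to either reading.

The convex function $q(\varepsilon)=\varepsilon^3-\frac52\varepsilon+1$ has $q(0)>0>q(1)$. It therefore has exactly one zero in $(0,1)$, where it changes sign from positive to negative. We write this zero as $1-\lambda$, so that $\lambda=0.5676\ldots$.

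**Corollary 2.4.** *Assume (A1), (A2) or (A4), together with one of the following:*

(i) $l_1\le1/2$;

(ii) $l_0\le l$ *and* $l_1\le\lambda$.

*Then (2.2) holds. Consequently, Theorem 2.2 of [3] is true in these cases.*

*Proof.* We may assume $\eta>0$. Let $t>0$. Clearly $f_t(\gamma)<0$ for $\gamma\ge1$. For $0<\gamma<1$, put $m=lt+2l_1$. Clearing the denominator shows that $f_t(\gamma)$ has the sign of

$$(1-\gamma)\sqrt{l_1^2+2\gamma l_0tm}-\big(\gamma m+(1-\gamma)l_1\big).$$

The squares of these two positive terms differ by $2\gamma l_0tm\,p_t(\gamma)$, where

$$p_t(\gamma)=(1-\gamma)^2-a\gamma-\frac{l_1}{l_0t}. \tag{2.8}$$

So $f_t$ and $p_t$ have the same sign on $(0,1)$. Note that $p_t(\gamma)$ is strictly decreasing in $\gamma\in[0,1]$ and nondecreasing in $t$.

Under (A1) or (A2), we get $\beta\le\gamma_0<1$ and $p_{t_0}(\beta)\ge p_{t_0}(\gamma_0)=0$. Under (A4), $\beta<\beta_0<2$ gives $t_1>0$. Hence $\beta<1$ and $p_{t_0}(\beta)\ge p_{t_1}(\beta)\ge0$. Moreover $f_{t_1}>0$ on $(0,\beta)$, so $\beta\le\beta_1\le a$. As $a\beta=l\eta$, in each case we have

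$$\beta<1,\qquad\beta\le a,\qquad l\eta+l_1\le(1-\beta)^2. \tag{2.9}$$

(i) Here $\theta\le\beta<1$, so (2.9) gives the second inequality of (2.2). It also gives $\beta^2+l_1\le(1-\beta)^2$, that is, $2\beta+l_1\le1$. This implies the first.

(ii) By (i), we may assume $\varepsilon:=1-l_1<1/2$. We have $\beta=2\varepsilon\theta$ and $q(\varepsilon)\le0$. Let

$$\varphi(\gamma)=(1-\gamma)^2-\tfrac12\gamma-l_1,\qquad\text{so that}\qquad\varphi(\varepsilon^2)=\varepsilon q(\varepsilon). \tag{2.10}$$

Since $a\ge1/2$, (2.9) gives $\varphi(\beta)\ge0\ge\varphi(\varepsilon^2)$. As $\varphi$ is strictly decreasing on $[0,1]$, we get $\beta\le\varepsilon^2$. Thus $\theta\le\varepsilon/2$, which is the first inequality of (2.2). By (2.9) again,

$$2(1-\theta)^2-l\eta-2l_1\ \ge\ g(\theta):=2(1-\theta)^2-(1-2\varepsilon\theta)^2-l_1.$$

On $[0,\varepsilon/2]$ we have $g'(\theta)\le-4(1-\theta-\varepsilon)<0$. Hence $g(\theta)\ge g(\varepsilon/2)=-\varepsilon q(\varepsilon)\ge0$, which is the second inequality. □

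**Remark 2.5.** The gap in the proof of [3, Lemma 2.1] can be read from (2.8). Its induction needs $f_t(\gamma_0)\ge0$ at the later terms $t=t_k$, but this is known only at $t=t_0$. If $l_1>0$ and $\gamma_0>0$, it fails for every $t\in(0,t_0)$.

The usual device of proving $t_n-t_{n+1}\le\eta\rho^n$ and bounding $t_n$ below by the geometric sum does not close the gap. As $n\to\infty$, that induction requires $l_1\le\rho\,(1-l_0\eta/(1-\rho))$ for some $\rho\in(0,1)$, and hence $l_0\eta\le(1-\sqrt{l_1})^2$. The data $l=l_0=1$, $l_1=1/2$, $\eta=1/10$ violate this, although they satisfy (A1) and are covered by Corollary 2.4.

## 3. Special cases and applications

**1. Case $l_0=l$.** Here

$$(1-\theta)^2-\tfrac12l\eta-l_1=\big(1-\tfrac12\theta\big)(1-l_1-2\theta).$$

So (2.2) is exactly the classical condition $2l\eta\le(1-l_1)^2$. Example 3.1 shows that this cannot be weakened.

**2. Case $G=0$, $l_0\le l$.** With $l_1=0$, (2.2) says that $l_0\eta$ is at most the smaller root of $(1-h)^2=ah$, that is,

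$$l_0\eta\le\frac{\sqrt{l^2+8l_0l}-l}{\sqrt{l^2+8l_0l}+l}.$$

This is the condition announced in [3, (3.1)]. It allows $\eta$ to be twice as large as (A1) does. Still weaker conditions are known for $G=0$ [5], and we do not claim that (2.2) is necessary for positivity when $l_0\ne l$.

The first example shows why the theorem of [3] must be restricted.

**Example 3.1.** Let $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$, $x_0=0$, $0<l_1<1$, and

$$F(x)=\eta-x+\tfrac12x^2,\qquad G(x)=l_1|x|.$$

Then (2.3) holds with $l=l_0=1$, and every ball lies in $\mathcal D$. Also $a=1/2$, $\beta_0>2/(2+l_1)$, $\beta_1=1/2$, and $p_{t_0}=\varphi$. With $\varepsilon=1-l_1$,

$$F(x)+G(x)\ge\eta-\varepsilon x+\tfrac12x^2\ge\eta-\tfrac12\varepsilon^2.$$

Thus (1.1) has no solution if $\beta=2\eta>\varepsilon^2$.

*(a) All four hypotheses can hold without a solution.* Take $l_1=0.76$ and $\eta=0.04$, so that $\beta=0.08$. Then $\gamma_0=0.1$ is a zero of $p_{t_0}$, which gives (A1) and (A2). Also

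$$p_{t_1}(\beta)=0.8064-\frac{0.76}{0.96}>0>p_{t_1}(\tfrac12),$$

which gives (A3) and (A4). Yet $F+G\ge0.0112$ on $\mathbb R$.

*(b) The bound $\lambda$ is sharp for (A1) and (A2).* Let $\lambda<l_1<1$. By (2.10), $\varphi(\varepsilon^2)>0>\varphi(1/2)$, so $\varphi$ has a zero $\gamma_0\in(\varepsilon^2,1/2)$. With $\eta=\gamma_0/2$, both hypotheses hold and there is no solution.

*(c) Hypothesis (A3) is insufficient for every $l_1\in(0,1)$.* Take $\eta=\varepsilon/2$. Then $\beta=\varepsilon<2/(2+l_1)<\beta_0$. Since $t_1=(1+l_1)/2>l_1$, we have $p_{t_1}(0)>0>p_{t_1}(1/2)$. So (A3) holds, even with a positive zero. But $\beta>\varepsilon^2$, so there is no solution.

Finally, we return to the equation treated in [3, Example 3.1].

**Example 3.2.** Let $\mathcal D=(0.49,1.51)$, $x_0=1$, and

$$F(x)=x^3-0.49,\qquad G(x)=0.1\,|x-1|.$$

Then $\eta=0.17$, $l_0=2.51$ and $l=3.02$. The classical condition fails, because $2l\eta>1$. With the value $l_1=0.1$ used in [3], recurrence (2.1) gives

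$$t_1\approx0.228,\qquad t_2\approx0.123,\qquad t_3\approx0.033,\qquad t_4\approx-0.217,$$

so the application made there is not valid.

However, $F'(x_0)=3$, so (2.3) also holds with $l_1=1/30$. Then $\theta<0.442$, and

$$2\theta+l_1<0.92,\qquad\tfrac12l\eta+l_1<0.291<0.311<(1-\theta)^2.$$

Thus (2.2) holds. Since $t_0<0.4$, the ball $\overline U(x_0,t_0-t^\star)$ lies in $\mathcal D$. By Theorem 2.2, method (1.2) converges to a solution.
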